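# Sketching Beats True Top-$k$: Limits of Compressed SGD on Non-smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched-SGD (Ivkin et al., 2019) uses sketches to imitate *true top-$k$* SGD, which applies the $k$ largest coordinates of the aggregate gradient. On Lipschitz convex functions in dimension $d$, both methods reach error $\varepsilon$ in $O(d/(k\varepsilon^2))$ iterations. We prove that in high dimension this is optimal for every deterministic method that changes $k$ coordinates, or broadcasts $k$ bits, per iteration. The bound holds even if the server sees and remembers every exact gradient. We then construct a sketched method that needs only $O(1/\varepsilon^2+d/(k\varepsilon))$ iterations with the same $O(k\log d)$ communication per worker. A second lower bound shows that this rate is optimal, up to logarithms, for randomized methods when $k\ge1/\varepsilon$. Sketching can therefore be polynomially faster than the method it was designed to imitate.

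## 1 Introduction

In synchronous data-parallel training, $W$ workers evaluate gradients at a common point, and a server tells them where to go next. Ivkin et al. (2019) keep both directions of this exchange small, independently of $W$. Their workers send linear sketches, and their server returns a $k$-sparse update. Their benchmark, in theory and in experiments, is true top-$k$: the update that the server would choose if it could see the whole aggregate.

For smooth objectives, the compression ratio $d/k$ enters only the lower-order terms of their bounds. For non-smooth convex objectives it enters the leading term, and with the best step size the error bound is $O(\sqrt{d/(kT)})$ after $T$ iterations. This is no better than spending $d/k$ iterations to transmit each step of the subgradient method.

We ask how far this guarantee can be improved. Our first result is that no deterministic selection rule improves it, whatever its momentum scheme, error accumulation or step sizes. In particular, making the sketch recover the top $k$ coordinates perfectly would not help.

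Our second result is that a different use of sketches does help. If the server broadcasts the merged sketch and the workers decode it into a dense vector, the decoding error is isotropic noise. We arrange for this noise to have only a second-order effect, and obtain error $\tilde O(1/\sqrt T+d/(kT))$. For example, at compression ratio $d/k=1/\varepsilon$, true top-$k$ needs order $\varepsilon^{-3}$ iterations. The sketched method needs order $\varepsilon^{-2}$, as uncompressed SGD does.

Our third result shows that the term $d/(kT)$ cannot be removed. It also determines, up to a logarithm, how soon sparse updates can make progress on strongly convex quadratics.

## 2 Related Work

The analysis of Sketched-SGD builds on error feedback (Stich et al., 2018; Karimireddy et al., 2019). For a $\tau$-contraction, the latter paper gives the non-smooth rate $O(1/\sqrt{\tau T})$. Islamov et al. (2025) prove a matching lower bound, and Huang et al. (2022) and He et al. (2023) prove lower bounds for smooth objectives. These results restrict the algorithm to be zero-respecting or linear-spanning, and they let an adversary choose the compressor. They do not give lower bounds for top-$k$ itself, or for a compressor chosen by the algorithm designer.

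Acharya et al. (2021) allow any adaptively chosen $k$-bit channel and prove an $\Omega(\sqrt{d/(kT)})$ lower bound. Their channel sees only the current subgradient, which excludes error accumulation. We show that once memory is allowed, this rate remains a barrier for deterministic methods but not for randomized ones.

Local steps are another way to save communication. Lan et al. (2017) and Scaman et al. (2018) need only $O(1/\varepsilon)$ exchanges of full vectors. They require convex local objectives, and their bounds depend on the local Lipschitz constants. When only the average objective is controlled, as here, smoothing methods use $O(d^{1/4}/\varepsilon)$ exchanges (Scaman et al., 2018) or $\tilde O(d^{1/3}/\varepsilon^{2/3})$ exchanges (Bubeck et al., 2019). With sufficiently small sketches, our method uses the equivalent of $\tilde O(1/\varepsilon)$ exchanges.

Our algorithm borrows Gaussian smoothing (Duchi et al., 2012), dyadic aggregation (Dwork et al., 2010) and an accelerated proximal outer loop (Güler, 1992; Lan, 2016). For smooth problems, Yue et al. (2023) exploit the fact that Gaussian sketch noise is charged to the trace of the Hessian. Our deterministic lower bound uses the decreasing offsets of Nemirovski (1994) and a Gaussian projection argument in the spirit of Rothvoss (2014). Our randomized lower bound uses Gaussian conditioning as in Braverman et al. (2020).

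## 3 Preliminaries

**SGD.** Let $\mathcal F(G,R)$ be the class of convex $G$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer $w^*$ with $\|w^*\|\le R$. Norms are Euclidean and $d\ge2$. At iteration $t$, all workers hold the same point $w_t$, and worker $i$ computes a vector $g_t^i$. Given the past, the average $g_t$ of these vectors has mean in $\partial f(w_t)$ and variance at most $\sigma^2$. Nothing is assumed about individual workers.

After $T\ge1$ iterations the method outputs $\hat w$. Its error is $f(\hat w)-f(w^*)$. Our lower bounds use an *exact oracle*, which returns $f(w)$ and a subgradient that is a fixed function of $w$.

**Limited updates.** We give the server far more information than a sketch would.

**Definition 1.** Suppose the server sees all past oracle answers. Its decisions, including $\hat w$, are arbitrary measurable functions of these answers and a shared random seed. For $1\le k\le d$, the method is

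1. *$k$-sparse* if $w_{t+1}-w_t$ always has at most $k$ nonzero entries;
2. *$k$-bit* if the server broadcasts $k$ bits after each iteration, and each query point is a function of the seed and the earlier broadcasts.

A method of either kind is *$k$-limited*. It is *deterministic* if it ignores the seed.

Sketched-SGD is $k$-sparse. True top-$k$ is $k$-sparse and deterministic, with or without momentum correction and masking.

**Gaussian smoothing.** Let $F(w)=\mathbb Ef(w+\rho z)$, where $z\sim N(0,I)$. For convex $G$-Lipschitz $f$, the function $F$ is convex and $(G/\rho)$-smooth, and $f\le F\le f+G\rho\sqrt d$. A subgradient of $f$ at $w+\rho z$ has mean $\nabla F(w)$ (Duchi et al., 2012).

## 4 Lower Bounds

Throughout, $c>0$ is a sufficiently small absolute constant. Full proofs appear in Appendix A.

**Theorem 1 (deterministic methods).** *Let $0<\varepsilon\le c$ and $d/\ln d\ge\varepsilon^{-6}$. Suppose a deterministic $k$-limited method has error at most $\varepsilon GR$ on all of $\mathcal F(G,R)$, with every exact oracle. Then*
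$$T\ge c\,\frac{d}{k\varepsilon^2}.$$

**Theorem 2 (randomized methods).** *Consider any randomized $k$-limited method with an exact oracle.*

1. *If $0<\varepsilon\le c$ and the expected error is at most $\varepsilon GR$ on all of $\mathcal F(G,R)$, then $T\ge c\min\{d,\ d/(k\varepsilon)\}$.*
2. *Let $\kappa\ge c^{-2}$. If the expected error is at most $\mu R^2$ on all $\mu$-strongly convex, $\kappa\mu$-smooth quadratics with $\|w^*\|\le R$, then $T\ge c\min\{d,\ (d/k)\sqrt\kappa\}$.*

**Remarks**

1. For $k$-sparse methods, Theorem 1 is tight up to a constant. True top-$k$ with error feedback attains it (Karimireddy et al., 2019).
2. Theorem 1 covers every $k$, including $k=1$. It therefore applies to methods that observe far more than $d$ full gradients.
3. The main theorem of Ivkin et al. reaches the SGD rate after order $(d/k)^2$ iterations, with other parameters fixed. Part 2 of Theorem 2 limits how much this initial phase can be shortened. For $k$-sparse methods the bound is tight up to $\log\kappa$. Indeed, each step of Nesterov's method can be spread over $\lceil d/k\rceil$ iterations, and $d+1$ gradients determine a quadratic.

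**Proof Sketch.** Divide the iterations into *epochs* of length $\ell=\lceil10^{-4}d/k\rceil$, the last possibly shorter. Treat $\hat w$ as one more query, in an epoch of its own. The number of epochs is then
$$N=\lceil T/\ell\rceil+1\le\min\{T+1,\ 10^4kT/d+2\}.\tag{1}$$
Both proofs use the communication limit only through the following lemma.

**Lemma 1.** *Let $d\ge10^4$ and fix the seed of a $k$-limited method. The history before an epoch determines a family $\mathcal E$ of at most $e^{d/900}$ subspaces, each of dimension at most $d/5000$. Whatever the subsequent answers are, one member of $\mathcal E$ contains all queries of the epoch.*

For Theorem 1, the oracle picks one new direction per epoch that is nearly orthogonal to every member of $\mathcal E$. Small perturbations of this direction can answer the whole epoch. The method thus gains only one essentially new subgradient per epoch. For Theorem 2, we show that on a random linear system each epoch makes at most as much progress as a constant number of conjugate gradient steps.

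## 5 Tree-Sketched SGD

Suppose each worker may send and receive $m$ numbers per iteration, where $\log_2d\le m\le d/2$. For a step size $\eta$, set
$$J=\lceil\log_2(d/m)\rceil,\qquad b=\lfloor m/J\rfloor,\qquad\theta=\frac J{J+1},\qquad\rho=\frac{4\eta GJ\sqrt d}{b}.$$

Algorithm 1 takes $2^j$ subgradient steps from a center $x$. It returns a point $y$ known to everyone and a displacement $\Delta$ that stays distributed. Specifically, $\Delta=\frac1W\sum_i\Delta^i$, where $\Delta^i$ is a linear combination of worker $i$'s own gradients. All Gaussian variables are fresh and are drawn from the shared seed.

> **Algorithm 1:** $\text{Tree}(j,x)$
>
> 1. If $j=0$, compute $g$ at $x+\rho z$, where $z\sim N(0,I)$. Return $(\Delta,y)=(-\theta\eta g,\ x)$.
> 2. $(\Delta_1,y_1)\leftarrow\text{Tree}(j-1,x)$.
> 3. Draw a standard Gaussian matrix $S$ with $r=2^{j-1}b$ rows and $d$ columns. Workers send $S\Delta_1^i$, and the server broadcasts the average $S\Delta_1$.
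> 4. $(\Delta_2,y_2)\leftarrow\text{Tree}(j-1,\ x+S^\top S\Delta_1/r)$.
> 5. Return $(\Delta,y)=\big(\theta(\Delta_1+\Delta_2),\ (y_1+y_2)/2\big)$.

> **Algorithm 2:** Tree-SGD
>
> 1. Set $y_0=v_0=0$, $a_0=0$ and $n=\lfloor T/2^{J+2}\rfloor$.
> 2. For $s=1,\dots,n$:
>    - Let $a_s\ge1$ solve $a_s^2-a_s=a_{s-1}^2$.
>    - $(\Delta,y_s)\leftarrow\text{Tree}\big(J,\ (1-1/a_s)y_{s-1}+v_{s-1}/a_s\big)$.
>    - Aggregate and broadcast $\Delta$ in full. Set $v_s=v_{s-1}+a_s\Delta$.
> 3. Output $\hat w=y_n$.

A message longer than $m$ is spread over several iterations. These iterations count toward $T$.

**Theorem 3 (convex, non-smooth).** *Let $f\in\mathcal F(G,R)$. Algorithm 2 uses at most $T$ iterations. For a step size depending only on $G,R,\sigma,d,m,T$, it satisfies*
$$\mathbb Ef(\hat w)-f(w^*)\le12R\sqrt{\frac{G^2+\sigma^2}{T}}+256\,GR\,\frac{d\,\lceil\log_2(d/m)\rceil}{mT}.$$

**Remarks**

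1. The first term is the rate of uncompressed SGD. It involves the variance of the *averaged* gradient, so the variance reduction from independent workers is retained.
2. With the budget $m=\Theta(k\log d)$ of Sketched-SGD and $\sigma=O(G)$, error $\varepsilon GR$ takes $O(1/\varepsilon^2+d/(k\varepsilon))$ iterations.
3. If the workers' gradients have norm $O(G)$, then $O(\log d)$ bits per number suffice (Appendix B). For $k$ at least a large constant times $\log^2d$, this gives a $k$-bit method with $T=O(1/\varepsilon^2+d\log^2d/(k\varepsilon))$. Together with Theorem 1, it separates randomized from deterministic methods within one model.
4. For $k\ge1/\varepsilon$, this $k$-bit rate is optimal up to $\log^2d$. The second term is forced by Theorem 2. The first is forced by the classical lower bound for noisy oracles (Nemirovski and Yudin, 1983).

**Proof Sketch.** The second recursive call starts at the intended point plus a decoding error $e$. Its gradients react to $e$, and bounding that reaction directly loses too much. Instead we shift the comparison point from $u$ to $u+e$. The error then cancels from every distance in the analysis. What remains is $\mathbb EF(u+e)-F(u)$, where $u$ was fixed before the sketch was drawn. This quantity is quadratic in the displacement.

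**Lemma 2.** *Fix $u,\Delta\in\mathbb R^d$. Let $S$ be a standard Gaussian $r\times d$ matrix, and let $e=S^\top S\Delta/r-\Delta$. Then*
$$\mathbb EF(u+e)\le F(u)+\frac{2G\sqrt d}{\rho r}\|\Delta\|^2.$$

Damping by $\theta$ supplies a quadratic gain that pays for this cost. Over all $J$ levels, the damping loses only a constant factor of progress.

**Lemma 3.** *Let $H_j=\theta\eta(2\theta)^j$ and $V=G^2+\sigma^2$. For $0\le j\le J$ and all $x,u$ fixed before the call, the output of $\mathrm{Tree}(j,x)$ satisfies*
$$\mathbb E\Big[2H_j\big(F(y)-F(u)\big)+\|x+\Delta-u\|^2+\tfrac1J\|\Delta\|^2\Big]\le\|x-u\|^2+H_j\eta V.$$

A call therefore behaves like a proximal step of length $H_j$, which the outer loop accelerates.

## 6 Discussion

The non-smooth guarantee of Sketched-SGD, with a tuned step size, is the best possible for its benchmark and for every deterministic sparse method. The same communication budget supports a polynomially better rate when the sketch is decoded into a dense update.

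Two questions remain open. First, for *randomized sparse* methods, which include Sketched-SGD itself, Theorem 2 does not match the upper bound $O(d/(k\varepsilon^2))$. Second, Theorem 2 stops growing at $T\approx d$, so we do not know whether Theorem 3 is optimal for very small sketches.

Our results concern worst-case communication and iteration counts. The lower bounds assume a common query point and do not cover local steps. The Gaussian sketches take $O(md)$ amortized time per iteration, and we have not evaluated the method experimentally.

# Supplementary

## A Proofs

We write $P_E$ for the orthogonal projection onto $E$. We use three standard facts. For the first two, see Davidson and Szarek (2001).

**Fact 1.** If $v\sim N(0,I/d)$ and $\varphi$ is 1-Lipschitz, then $\varphi(v)$ exceeds its median by more than $t$ with probability at most $e^{-dt^2/2}$.

**Fact 2.** Let $A$ be $p\times q$ with independent $N(0,1/d)$ entries and $p\ge q$. Each of the bounds $\sigma_{\min}(A)\ge(\sqrt p-\sqrt q)/\sqrt d-t$ and $\|A\|\le(\sqrt p+\sqrt q)/\sqrt d+t$ fails with probability at most $e^{-dt^2/2}$.

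**Fact 3 (inverse Wishart mean).** If $A$ is $p\times d$ with independent $N(0,1/d)$ entries and $p\le d-2$, then $\mathbb E\operatorname{tr}(AA^\top)^{-1}=dp/(d-p-1)$.

**Proof of Lemma 1.** The history determines the first query $w$ of the epoch. At most $\ell-1$ updates follow, and $(\ell-1)k\le\alpha d$ for $\alpha=10^{-4}$.

For a $k$-bit method there are at most $2^{\alpha d}$ possible query sequences, and we take their spans. For a $k$-sparse method we take the spans of $w$ together with any $\lfloor\alpha d\rfloor$ coordinate vectors. There are at most $(e/\alpha)^{\alpha d}\le e^{d/900}$ of these. In both cases the dimension is at most $\alpha d+1\le d/5000$. ∎

### A.1 Proof of Theorem 1

Suppose $T<cd/(k\varepsilon^2)$. For small $c$, the dimension $d$ is large and (1) gives $N<1/(25\varepsilon^2)$. Put $\gamma=3\sqrt{\ln d/d}$. The assumption on $d$ gives
$$N^{3/2}\gamma\le0.1.\tag{2}$$
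We construct a vector $v_j$ for each epoch and a vector $g_t$ for each query.

**Choosing $v_j$.** At the start of epoch $j$, let $X$ consist of all earlier vectors $w_s$, $g_s$ and $v_i$. There are at most $3d^2$ of them. Define
$$K_j=\{g:\ |\langle g,x\rangle|\le\gamma\|x\|\text{ for all }x\in X\},$$
and let $\mathcal E$ be the family from Lemma 1. We claim that some $v_j\in K_j$ satisfies
$$0.9\le\|v_j\|\le1.1,\qquad\operatorname{dist}(v_j,K_j\cap E^\perp)\le0.2\quad\text{for all }E\in\mathcal E.\tag{3}$$

To see this, draw $v\sim N(0,I/d)$. For any fixed orthogonal projection $P$, a Gaussian tail bound gives
$$\Pr(Pv\notin K_j)\le3d^2\cdot2e^{-d\gamma^2/2}=6d^{-5/2}.$$
For a fixed $E\in\mathcal E$, Markov's inequality gives $\Pr(\|P_Ev\|>0.1)\le0.02$. Taking $P=P_{E^\perp}$, we see that $\operatorname{dist}(v,K_j\cap E^\perp)$ has median at most $0.1$. By Fact 1, it exceeds $0.2$ with probability at most $e^{-d/200}$.

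A union bound over $\mathcal E$ leaves failure probability $o(1)$. The conditions $v\in K_j$ and $\|v\|\in[0.9,1.1]$ also hold with probability $1-o(1)$. This proves the claim.

**Answering queries.** Let $w_t$ be a query in epoch $j$. Among the points of $K_j$ orthogonal to all queries of this epoch up to and including $w_t$, let $g_t$ be the one nearest to $v_j$. These queries lie in some $E\in\mathcal E$, so (3) gives $\|g_t-v_j\|\le0.2$. Hence
$$\|g_t\|\le1.3,\qquad\langle g_t,v_j\rangle\ge0.63.$$
Define the convex function
$$h_t(w)=\langle g_t,w\rangle+(N-j)\gamma\|w\|.$$
The oracle returns $\max_{s\le t}h_s(w_t)$ and the gradient of the maximizing piece of smallest index. At the origin, we use $0$ as the subgradient of the norm. After the last query, set
$$f(w)=\max\Big\{\max_th_t(w),\ -0.3/\sqrt N\Big\}.$$
By (2), this function is convex and $1.5$-Lipschitz.

**Consistency.** Let $w_t$ be in epoch $j$. Then $h_t(w_t)=(N-j)\gamma\|w_t\|\ge0$. Consider a later index $r$.

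- If $r$ is in the same epoch, then $g_r\perp w_t$, so $h_r(w_t)=h_t(w_t)$.
- If $r$ is in an epoch $j'>j$, then $g_r\in K_{j'}$, so $h_r(w_t)\le(N-j'+1)\gamma\|w_t\|\le h_t(w_t)$.

Every answer therefore agrees with the exact oracle for $f$ that selects the first maximizing piece. Since $\hat w$ was treated as a query, we also have $f(\hat w)\ge0$.

**The minimum.** Let $\bar v=\sum_jv_j$. Each $v_j$ lies in $K_j$, so $\|\bar v\|^2\le1.21N+1.1N^2\gamma\le1.44N$.

If $t$ is in epoch $j$ and $i\ne j$, then $|\langle g_t,v_i\rangle|\le1.3\gamma$. This follows from $g_t\in K_j$ when $i<j$, and from $v_i\in K_i$ when $i>j$. Therefore $\langle g_t,\bar v\rangle\ge0.63-1.3N\gamma\ge0.5$.

The point $w^*=-\bar v/(1.2\sqrt N)$ has norm at most 1. By (2), every $t$ satisfies
$$h_t(w^*)\le-\frac{0.5}{1.2\sqrt N}+N\gamma\le-\frac{0.3}{\sqrt N}.$$
So $w^*$ minimizes $f$. With $G=1.5$ and $R=1$, the error is at least $GR/(5\sqrt N)>\varepsilon GR$. Rescaling gives the result for all $G$ and $R$. ∎

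### A.2 Proof of Theorem 2

Let $\delta=10^{-4}$. We may assume $T<cd$. Then $d$ is large and $N\le T+1\le\delta d/4$.

Let $M$ be a $(d+2)\times d$ matrix with independent $N(0,1/d)$ entries, and let $y\in\mathbb R^{d+2}$ be a fixed unit vector. Put $\lambda=(\delta/N)^2$ and $R^2=30N/\delta$. The hard functions for the two parts are
$$f_1(w)=\|Mw-y\|+3(\|w\|-R)_+,\qquad f_2(w)=\|Mw-y\|^2+\lambda\|w\|^2.$$
For either function, an exact oracle answer is determined by $w$, $Mw$ and $M^\top(Mw-y)$. Fix the seed of the method.

**Step 1: a martingale.** Define
$$U_t=\operatorname{span}(w_1,\dots,w_t),\qquad L_t=\operatorname{span}(y)+MU_t.$$
Let $\mathcal H_t$ record the queries so far, the action of $M$ on $U_t$, and the action of $M^\top$ on $L_t$. It determines the first $t$ answers and hence the next query.

We show by induction that $\dim L_t=\dim U_t+1$ almost surely. We also show that, given $\mathcal H_t$, the block of $M$ from $U_t^\perp$ to $L_t^\perp$ has independent $N(0,1/d)$ entries. Both claims hold at $t=0$.

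If $w_{t+1}\in U_t$, nothing changes. Otherwise let $q$ be the unit vector along $P_{U_t^\perp}w_{t+1}$, and let $r=\dim U_t$. First reveal the column
$$P_{L_t^\perp}Mq=\chi l,\qquad\|l\|=1,\quad\chi>0.$$
Here $d\chi^2$ is chi-squared with $d+1-r$ degrees of freedom. Next reveal the row $\xi=P_{U_{t+1}^\perp}M^\top l$. Given the column, $\xi$ is Gaussian with covariance $I/d$ on a space of dimension $d-r-1$. By rotation invariance, the remaining block again has independent Gaussian entries. This completes the induction. It also gives
$$\mathbb E\big[\|\xi\|^2/\chi^2\mid\mathcal H_t\big]=\frac{d-r-1}{(d+1-r)-2}=1.$$

Let $p_t$ be the unique vector in $L_t$ with $p_t\perp MU_t$ and $\langle p_t,y\rangle=1$. Put $b_t=M^\top p_t$ and $a=\langle b_t,q\rangle$. Since $M^\top l=\chi q+\xi$, we have
$$p_{t+1}=p_t-\frac a\chi\,l,\qquad b_{t+1}=(b_t-aq)-\frac a\chi\,\xi.$$
It follows that
$$\mathbb E\big[\|b_{t+1}\|^2\mid\mathcal H_t\big]=\big(\|b_t\|^2-a^2\big)+a^2=\|b_t\|^2.$$
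Since $b_0=M^\top y$, we conclude that $\mathbb E\|b_t\|^2=1$ for all $t$.

**Step 2: progress in one epoch.** Consider an epoch consisting of the queries $s+1,\dots,t$. Its family $\mathcal E$ is determined by $\mathcal H_s$. Write $M'=P_{L_s^\perp}M$.

Given $\mathcal H_s$, the restriction of $M'$ to each space $P_{U_s^\perp}E$ is Gaussian, with at least $0.9d$ rows and at most $d/5000$ columns. By Fact 2 and a union bound, with probability $1-e^{-\Omega(d)}$,
$$\|M'x\|\ge\|x\|/2\qquad\text{for all }x\in U_t\cap U_s^\perp.\tag{4}$$

The increment $\pi=p_t-p_s$ lies in $L_t\cap L_s^\perp$. Hence $\pi=M'x$ for some $x\in U_t\cap U_s^\perp$. For this $x$,
$$0=\langle p_t,Mx\rangle=\langle b_s,x\rangle+\|\pi\|^2.$$
Together with (4), this gives $\|\pi\|\le2\|b_s\|$. Since $\pi\perp p_s$, we obtain
$$\|p_t\|^2\le\|p_s\|^2+4\|b_s\|^2.$$

Sum over the $N$ epochs and apply Markov's inequality to the sum of the $\|b_s\|^2$. With probability at least $0.9-o(1)$, the final vector $p$ satisfies $\|p\|^2\le1+40N$. Since $\langle p,y-M\hat w\rangle=1$, we then have
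$$\|M\hat w-y\|^2\ge\frac1{41N}.\tag{5}$$

**Step 3: a better point exists.** Let $u$ minimize $f_2$. Then $f_2(u)=\lambda y^\top(MM^\top+\lambda I)^{-1}y$. Form $A$ by deleting $h=3+\lceil d\sqrt\lambda\rceil$ rows of $M$. Eigenvalue interlacing gives
$$\operatorname{tr}(MM^\top+\lambda I)^{-1}\le h/\lambda+\operatorname{tr}(AA^\top)^{-1}.$$
By rotation invariance and Fact 3,
$$\mathbb Ef_2(u)\le\frac hd+\frac{\lambda d}{h-3}\le2\sqrt\lambda+\frac4d\le\frac{3\delta}N.$$
By Markov's inequality and Fact 2, with probability at least $0.9-o(1)$,
$$\|M\|\le3\qquad\text{and}\qquad f_2(u)\le30\delta/N=0.003/N.\tag{6}$$
The second inequality implies $\|u\|\le R$.

**Step 4: conclusion.** For each seed, (5) and (6) hold together with probability at least $0.7$. Condition (6) depends only on $M$. By averaging, some $M$ satisfies (6) and makes (5) hold with probability at least $0.7$ over the seed. Fix such an $M$, separately for each part.

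For part 1, $f_1$ is convex and Lipschitz with constant $G=6$. Projection onto the ball of radius $R$ does not increase it, so $f_1\in\mathcal F(G,R)$. When (5) holds,
$$f_1(\hat w)-f_1(u)\ge\frac{41^{-1/2}-0.003^{1/2}}{\sqrt N}\ge\frac{0.1}{\sqrt N}.$$
The expected error is therefore at least $10^{-5}GR/N$. If $T<cd/(k\varepsilon)$, then by (1) this exceeds $\varepsilon GR$.

For part 2, $f_2$ is $20$-smooth and $\mu$-strongly convex with $\mu=2\lambda$. If $T<c(d/k)\sqrt\kappa$, then (1) gives $20/\mu=10N^2/\delta^2\le\kappa$. The expected error is at least
$$0.7\,\frac{1/41-0.003}{N}>\frac{0.006}N=\mu R^2.$$
Rescaling completes both parts. ∎

### A.3 Proof of Theorem 3

**Proof of Lemma 2.** Assume $\Delta\ne0$, and let $a=S\Delta/\|\Delta\|\sim N(0,I_r)$. The restriction of $S$ to $\Delta^\perp$ is independent of $a$. Hence, in distribution,
$$u+e=u'+sP_{\Delta^\perp}z',\qquad u'=u+\Big(\frac{\|a\|^2}r-1\Big)\Delta,\qquad s=\frac{\|a\|\|\Delta\|}r,$$
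where $z'\sim N(0,I)$ is independent of $a$.

Condition on $a$. By Jensen's inequality, restoring the component of $z'$ along $\Delta$ can only increase the expectation of $F$. Therefore
$$\mathbb E[F(u+e)\mid a]\le\mathbb E_zf\big(u'+\sqrt{\rho^2+s^2}\,z\big)\le F(u')+G\sqrt d\,\frac{s^2}{2\rho}.$$
The last step uses the Lipschitz property and $\sqrt{\rho^2+s^2}-\rho\le s^2/(2\rho)$.

We have $\mathbb Es^2=\|\Delta\|^2/r$. Also $\mathbb Eu'=u$ and $\mathbb E\|u'-u\|^2=2\|\Delta\|^2/r$. Smoothness then gives $\mathbb EF(u')\le F(u)+G\|\Delta\|^2/(\rho r)$. Adding the two contributions proves the lemma. ∎

**Proof of Lemma 3.** Write $\Delta=\theta D$. Since $(1-\theta)/\theta=1/J$, we have the identity
$$\|x+\Delta-u\|^2+\tfrac1J\|\Delta\|^2=(1-\theta)\|x-u\|^2+\theta\|x+D-u\|^2.$$
The lemma at level $j$ is therefore equivalent to
$$\mathbb E\Big[\tfrac{2H_j}\theta\big(F(y)-F(u)\big)+\|x+D-u\|^2\Big]\le\|x-u\|^2+\tfrac{H_j}\theta\eta V.\tag{7}$$

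For $j=0$ we have $H_0/\theta=\eta$, $y=x$ and $D=-\eta g$. Moreover $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g\|^2\le V$. Expanding the square and using convexity gives (7).

Now assume the lemma at level $j$, and consider a call at level $j+1$. Its first recursive call satisfies
$$\mathbb E\Big[2H_j\big(F(y_1)-F(u)\big)+\|x+\Delta_1-u\|^2+\tfrac1J\|\Delta_1\|^2\Big]\le\|x-u\|^2+H_j\eta V.$$

The second call has center $x+\Delta_1+e$, where $e$ is the decoding error. Condition on everything before this call, and apply the hypothesis with comparison point $u+e$. Dropping the term $\|\Delta_2\|^2/J$ and taking expectations gives
$$\mathbb E\Big[2H_j\big(F(y_2)-F(u+e)\big)+\|x+\Delta_1+\Delta_2-u\|^2\Big]\le\mathbb E\|x+\Delta_1-u\|^2+H_j\eta V.$$

The sketch has $2^jb$ rows and is independent of $\Delta_1$. By Lemma 2, the bound $H_j\le2^j\eta$, and the choice of $\rho$,
$$2H_j\,\mathbb E\big[F(u+e)-F(u)\big]\le\frac{4\eta G\sqrt d}{\rho b}\,\mathbb E\|\Delta_1\|^2=\tfrac1J\,\mathbb E\|\Delta_1\|^2.$$

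Add these three inequalities. Since $2F(y)\le F(y_1)+F(y_2)$ and $H_{j+1}/\theta=2H_j$, the sum gives (7) at level $j+1$. ∎

**Proof of Theorem 3.** We first count iterations. We have $1\le J\le m$, so $m/(2J)\le b\le m/J$. One round of the outer loop evaluates $2^J$ gradients. Transmitting its sketches takes at most
$$\sum_{j=0}^{J-1}2^{J-1-j}\Big(1+\frac{2^jb}m\Big)\le\tfrac32\cdot2^J$$
iterations. Transmitting $\Delta$ takes $\lceil d/m\rceil\le2^J$ more. A round therefore fits in $2^{J+2}$ iterations.

If $n=0$, then $T<8d/m$, and the trivial error bound $GR$ suffices. So assume $n\ge1$.

In round $s$, apply Lemma 3 with $u=(1-1/a_s)y_{s-1}+w^*/a_s$. If $x$ is the center of that round, then
$$x-u=\frac{v_{s-1}-w^*}{a_s},\qquad x+\Delta-u=\frac{v_s-w^*}{a_s}.$$
Put $E_s=\mathbb EF(y_s)-F(w^*)$. Bound $F(u)$ by convexity, multiply by $a_s^2$, and use $a_s^2-a_s=a_{s-1}^2$. This yields
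$$2H_J\big(a_s^2E_s-a_{s-1}^2E_{s-1}\big)\le\mathbb E\|v_{s-1}-w^*\|^2-\mathbb E\|v_s-w^*\|^2+a_s^2H_J\eta V.$$

Sum over $s$. The $a_s$ are increasing with $a_n\ge n/2$, and $H_J=2^J\eta\,\theta^{J+1}\ge2^J\eta/4$. Hence
$$E_n\le\frac{8R^2}{\eta2^Jn^2}+\frac{n\eta V}2.$$
Passing from $F$ to $f$ costs at most $G\rho\sqrt d\le8\eta G^2J^2d/m$. Therefore
$$\mathbb Ef(\hat w)-f(w^*)\le\frac{8R^2}{\eta2^Jn^2}+\eta\Big(\frac{nV}2+\frac{8G^2J^2d}m\Big).$$

Choose $\eta$ to make the two terms equal. Since $d/m\le2^J$, their sum is at most
$$4R\sqrt{\frac V{2^Jn}}+\frac{16GRJ}n.$$
Finally, $n\ge T/2^{J+3}$ and $2^J<2d/m$, which gives the stated bound. ∎

## B Auxiliary Results

**Finite precision.** Suppose $\|g_t^i\|\le\Gamma$ almost surely, where $\Gamma\ge G$. We show that $O(\log(d\Gamma/G))$ bits per number suffice, at the cost of a factor 2 in Theorem 3.

Divide each sketch entry by the norm of its row before sending it, and undo this scaling when decoding. Every transmitted number then has magnitude at most $2^J\eta\Gamma$. Workers and server use unbiased randomized rounding to a grid of width $\nu/2$, where $\nu=\eta G/(Jd)$. Each number now takes $O(\log(d\Gamma/G))$ bits, and each broadcast number has error at most $\nu$.

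Rounding adds a vector of expected norm at most $\nu d$ to each decoded sketch. Include this vector in $e$ in the proof of Lemma 3. Since $F$ is $G$-Lipschitz, the additive term at level $j$ becomes
$$H_j(\eta V+jG\nu d)\le2H_j\eta V.$$
Unbiased rounding of the final $\Delta$ adds at most $d\nu^2\le2H_J\eta V$ to $\mathbb E\|x+\Delta-u\|^2$. The proof of Theorem 3 therefore applies with $4V$ in place of $V$. ∎
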